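# A Short Proof of the Generalization Bound for Reduced-Rank Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment is judged by many noisy outcomes, a low-rank regression can denoise them before a policy is chosen. Nwankwo, Jordan and Zhou (2024) combine this idea with control variates and give a variance-dependent generalization bound for the learned policy. We give a short, self-contained proof of their bound, with the same constants. It needs no limit theory for reduced rank regression, no oracle inequality and no random matrix theory. Its probabilistic tools are Markov's inequality and the law of large numbers. All fitted quantities may come from the evaluation sample, and propensities may approach zero. Asymptotic normality of the estimator follows from the same calculation.

## 1 Introduction

A treatment rule learned from data is only as reliable as the value estimates used to select it. For problems with many outcomes, Nwankwo, Jordan and Zhou (2024), hereafter NJZ, build a value estimator $\hat V$ from reduced rank regression, inverse propensity weighting and control variates. Their main guarantee, Theorem 2, concerns a class $\Pi$ of $N$ policies and outcomes bounded by $L$. It says that, with probability at least $1-\delta$,

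$$
V(\pi^*)-\hat V(\hat\pi_n)\le \sqrt{2\log\Big(\frac{2N}{\delta}\Big)\frac{\sup_{\pi\in\Pi}\operatorname{Var}[\phi(D^*;\pi)]}{n}}+\frac{2L}{3n}\log\Big(\frac{2N}{\delta}\Big)+O_p(n^{-1/2}). \tag{1}
$$

Here $\pi^*$ is the best policy, $\hat\pi_n$ is the learned policy, and $\phi(D^*;\pi)$ is the summand of the estimator at the population parameters.

A proof faces three obstacles: (i) the fitted factors are nonlinear in the data and are determined only up to a change of basis, (ii) fitting on the evaluation sample makes the summands dependent, and (iii) bounded outcomes do not give bounded summands. NJZ use unbiasedness lemmas based on the limit theory of reduced rank regression, an oracle inequality and a random matrix bound of Bunea et al. (2011), and Bernstein's inequality. In the last step they treat the fitted summands as independent and add a boundedness condition.

We answer each obstacle with an elementary observation. First, the reduced-rank fit is the low-rank matrix nearest to the least-squares fit, so its error is at most twice as large. Second, the fitted parameters enter each summand as coefficients, so they can be taken outside the sample average, leaving averages of independent variables. Third, Markov's inequality applied to a product of quadratics gives the two explicit terms of (1) without boundedness. The resulting bound is two-sided, and the only part of its remainder of order $n^{-1/2}$ is the prediction error of the regression.

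## 2 Problem Setup and Related Work

We observe $n$ independent copies of $(X,T,Y)\in\mathbb R^p\times\{0,1\}\times\mathbb R^k$. We assume that $Y=Y(T)$ and that the potential outcomes $Y(0),Y(1)$ are independent of $T$ given $X$. The sample average is $\mathbb E_n$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Limits are taken as $n\to\infty$ with everything else fixed.

### 2.1 Estimation in causal inference

As in NJZ, the estimators use the true propensities $e_t(X)=P(T=t\mid X)$.

**Assumption 1 (Overlap).** $0<e_t(X)<1$.

The weights $w_t=\mathbb 1\{T=t\}/e_t(X)$ satisfy

$$
\mathbb E[w_t\mid X]=1,\qquad \mathbb E[w_tY\mid X]=\mathbb E[Y(t)\mid X]. \tag{2}
$$

### 2.2 Reduced rank regression for potential outcomes

**Assumption 2 (Reduced-rank model).** The matrix $\mathbb E[XX^\top]$ is finite and nonsingular. For each $t$, $\mathbb E[Y(t)\mid X]=\Theta_tX$ with $\Theta_t=A_tB_t$, where $A_t\in\mathbb R^{k\times r}$ and $B_t\in\mathbb R^{r\times p}$ have rank $r$. The conditional noise level $\mathbb E[\|Y(t)-\Theta_tX\|^2\mid X]$ is bounded.

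This is the standing model of NJZ, without Gaussian covariates. The last condition follows from their assumption of bounded outcomes.

The reduced-rank estimator is

$$
\hat\Theta_t=\hat A_t\hat B_t\in\operatorname*{arg\,min}_{\operatorname{rank}M\le r}\ \mathbb E_n\big[\mathbb 1\{T=t\}\,\|\Gamma_t^{1/2}(Y-MX)\|^2\big]. \tag{3}
$$

The usual eigenvector formula is the closed-form solution of (3) (Reinsel and Velu, 1998), and we will not need it. The matrix $\Gamma_t$ is either the identity or, as in NJZ, the inverse covariance of the least-squares residuals in arm $t$. The second choice presupposes that the noise covariance in that arm is nonsingular. On samples where the inverse does not exist, take $\Gamma_t=I$.

### 2.3 Multi-objective evaluation and learning

A policy assigns treatment $t$ with probability $\pi_t=\pi(t\mid X)$. Given $\rho\in\mathbb R^k$, its value is $V(\pi)=\sum_t\mathbb E[\pi_t\,\rho^\top Y(t)]$. Let $\pi^*$ and $\hat\pi_n$ minimize $V$ and $\hat V$ over $\Pi$. Changing the sign of $\rho$ covers maximization.

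**Related work.** The closest work is NJZ, and we know of no other proof of (1). Root-$n$ consistency of reduced rank regression is classical (Anderson, 1999), and the nearest-point argument by which we obtain it is folklore. Glynn and Szechtman (2002) show that a consistently estimated control variate coefficient costs nothing to first order. Our Proposition 1 uses their mechanism, with control variates that are themselves fitted. It also uses the known invariance of least-squares control variates under a change of basis (see Leluc et al., 2022).

Comparing a sample mean with an average of $\log(1+x+x^2/2)$ is an idea of Catoni (2012). Our Lemma 2 combines it with the series estimate from the textbook proof of Bernstein's inequality. Sakhi et al. (2024) use logarithmic transforms for off-policy concentration. For cross-fitted estimators, Athey and Wager (2021) prove variance-dependent regret bounds, and Guan (2026) proves negligibility of a fitted denoiser under uniform overlap. None of these results is invoked in our proofs.

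## 3 Methodology

### 3.1 Estimators

We need only one fact about the regression.

**Lemma 1 (Error of the reduced-rank fit).** *Under Assumptions 1 and 2, $\hat\Theta_t-\Theta_t=O_p(n^{-1/2})$.*

NJZ weight either observed or denoised outcomes. We handle both by writing $\hat y_t$ for the outcome used and $y_t$ for its population counterpart:

$$
\hat y_t=y_t=\rho^\top Y\quad\text{(observed)},\qquad \hat y_t=\rho^\top\hat\Theta_tX,\quad y_t=\rho^\top\Theta_tX\quad\text{(denoised)}.
$$

### 3.2 The control variate estimator

The fitted and population control variates are

$$
\hat C_t=(1-w_t)\hat B_tX,\qquad C_t=(1-w_t)B_tX.
$$

Let $\hat D_t$ be a least-squares coefficient of a response $\hat Q_t$ on $\hat C_t$. Several responses appear in NJZ, so we allow any of $\rho^\top Y$, $\rho^\top\hat\Theta_tX$, $\rho^\top\hat\Theta_TX$ and $\pm w_t\hat y_t$. Let $Q_t$ be the same expression without hats. The population coefficient is

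$$
D_t^*=\mathbb E[C_tC_t^\top]^{-1}\mathbb E[C_tQ_t].
$$

The next assumption says that this population regression exists, which is implicit in the statement of (1).

**Assumption 3 (Second moments).** $C_t$ and $Q_t$ are square integrable.

For the first three responses the condition on $Q_t$ is automatic. Invertibility is also automatic, because $(1-w_t)^2\ge\mathbb 1\{T\ne t\}$ gives $\mathbb E[C_tC_t^\top]\succeq B_t\,\mathbb E[e_{1-t}(X)XX^\top]B_t^\top\succ0$.

Define the scores

$$
\hat\phi_t(D;\pi)=\pi_t\{w_t\hat y_t+D^\top\hat C_t\},\qquad \phi_t(D;\pi)=\pi_t\{w_ty_t+D^\top C_t\}.
$$

The estimator of NJZ and its population score are

$$
\hat V(\pi)=\sum_t\mathbb E_n[\hat\phi_t(\hat D_t;\pi)],\qquad \phi(D^*;\pi)=\sum_t\phi_t(D_t^*;\pi).
$$

By (2), $\mathbb E[\phi(D^*;\pi)]=V(\pi)$. The cost of using fitted quantities is measured by

$$
\Delta_{\rm pred}=\sum_t\mathbb E_n\big[w_t|\hat y_t-y_t|\big],\qquad 
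\Delta_{\rm cv}=\max_{\pi\in\Pi}\sum_t\Big|\mathbb E_n\big[\pi_t(\hat D_t^\top\hat C_t-D_t^{*\top}C_t)\big]\Big|.
$$

**Proposition 1 (Cost of fitting).** *Under Assumptions 1–3, $\Delta_{\rm pred}=O_p(n^{-1/2})$ and $\Delta_{\rm cv}=o_p(n^{-1/2})$. After a change of basis in the fitted factors that leaves $\hat V$ unchanged, $\hat D_t\to D_t^*$ in probability.*

This also yields Theorem 1 of NJZ, which the generalization bound does not need. We work in the basis of Proposition 1. Let $m_t$ be the mean of the fitted score on a fresh observation. It equals $\mathbb E[\pi_t\rho^\top Y(t)]$ for observed outcomes and $\rho^\top\hat\Theta_t\mathbb E[\pi_tX]$ for denoised outcomes.

**Theorem 1 (Asymptotic normality).** *Under Assumptions 1–3, fix $t$ and a policy $\pi$ for which $\phi_t(D_t^*;\pi)$ has finite variance. Then, suppressing $\pi$,*

$$
\sqrt n\,\mathbb E_n[\hat\phi_t(\hat D_t)-\hat\phi_t(D_t^*)]\xrightarrow{p}0,\qquad
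\sqrt n\,\big(\mathbb E_n[\hat\phi_t(\hat D_t)]-m_t\big)\Rightarrow N\big(0,\operatorname{Var}[\phi_t(D_t^*)]\big),
$$

*and $\mathbb E_n[\hat\phi_t(\hat D_t)^2]\to\mathbb E[\phi_t(D_t^*)^2]$ in probability.*

### 3.3 Analysis

Fix $\delta\in(0,1)$ and $L\ge0$, and put

$$
\ell=\log(2N/\delta),\qquad \sigma^2=\max_{\pi\in\Pi}\operatorname{Var}[\phi(D^*;\pi)].
$$

We take $\sigma<\infty$, since otherwise (1) is trivial.

**Theorem 2 (Generalization bound).** *Under Assumptions 1–3, for every $n$, with probability at least $1-\delta$,*

$$
|V(\pi^*)-\hat V(\hat\pi_n)|\le\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\sqrt{\frac{2\sigma^2\ell}{n}}+\frac{2L\ell}{3n}+\Delta_{\rm pred}+\Delta_{\rm cv}+\Delta_{\rm tail}, \tag{4}
$$

*where $\Delta_{\rm tail}$ is defined in (9). Moreover:*

1. *$\Delta_{\rm pred}=O_p(n^{-1/2})$ and $\Delta_{\rm cv}+\Delta_{\rm tail}=o_p(n^{-1/2})$.*
2. *$\Delta_{\rm tail}=0$ if $|\phi(D^*;\pi)|\le L$ for all $\pi\in\Pi$.*
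3. *The regret $V(\hat\pi_n)-V(\pi^*)$ obeys the same bound with one more term, $|\hat V(\pi^*)-V(\pi^*)|=O_p(n^{-1/2})$.*

Taking $L$ to be the bound on the outcomes gives (1).

For fixed $N$ and $\delta$, an unspecified $O_p(n^{-1/2})$ term could absorb the leading term of (1). Theorem 2 does not rely on this. Its only remainder of that order, $\Delta_{\rm pred}$, depends on neither $\Pi$ nor $\delta$, and it is zero for observed outcomes.

The whole argument consists of Lemma 1 and Proposition 1 (Appendix B), followed by Lemma 2 and a union bound (Appendix C).

## 4 Examples

Two examples explain the form of our statements. In both, $p=k=r=1$, $X\equiv1$, $\rho=1$, and the only policy always treats. We use $\hat Q_t=\hat\Theta_t$, so $D_t^*=0$.

**Bounded outcomes do not justify Bernstein's inequality.** Let $Y(t)\equiv1$, $L=1$ and $e_1=0.01$. Then $\phi(D^*;\pi)=w_1$ and $\sigma^2=99$. For $n=1$ and $\delta=0.005$, the first two terms on the right of (4) sum to less than $39$. Yet the score deviates from its mean by $99$ with probability $0.01>\delta$. The term $\Delta_{\rm tail}$ accounts for this.

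**The centering in Theorem 1 matters.** NJZ leave the centering undefined, and for denoised outcomes it cannot be the true value. Let $e_1=1/2$ and $Y(t)=1+\varepsilon$, where $\varepsilon$ is an independent uniform sign. The population score $w_1$ has variance $1$. By Proposition 1, however, $\hat V-V=\mathbb E_n[w_1-1+w_1\varepsilon]+o_p(n^{-1/2})$, and this summand has variance $3$.

## 5 Conclusion

The bound of NJZ follows from a triangle inequality for the regression, linearity of the score, and one exponential estimate. We have kept their setting of fixed dimensions and known propensities. Relaxing either would require further arguments.

## 6 Impact Statement

This note changes the analysis of an existing method and leaves its decisions unchanged. The guarantee concerns a weighted average of outcomes and does not certify that an allocation is fair.

## Appendix A: Additional discussion

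**Gaussian covariates.** NJZ list Gaussian covariates, a linear model and bounded outcomes among their assumptions. Together these force $\Theta_tX$ to be constant, since it is both Gaussian and bounded. Assumption 2 avoids the conflict. It allows bounded outcomes, and it also allows Gaussian covariates with independent noise of finite variance.

**Latent outcomes.** NJZ also use $\hat y_t=\rho^\top\hat B_tX$ and $y_t=\rho^\top B_tX$, with $\rho\in\mathbb R^r$. This target needs a normalization, because $(A_t,B_t)$ and $(-A_t,-B_t)$ describe the same data. Under a normalization $J_tA_t=J_t\hat A_t=I_r$ with $J_t$ fixed, Lemma 1 gives $\hat B_t-B_t=J_t(\hat\Theta_t-\Theta_t)=O_p(n^{-1/2})$. Under this or any other normalization giving that rate, both theorems hold with the same proofs.

## Appendix B: Proofs

**Proof of Lemma 1.** Put $\varepsilon=Y-\Theta_TX$ and $S_t=\mathbb E_n[\mathbb 1\{T=t\}XX^\top]$. By the law of large numbers, $S_t\to\mathbb E[e_t(X)XX^\top]\succ0$. With probability tending to one, the unconstrained least-squares fit $\tilde\Theta_t$ therefore satisfies

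$$
\tilde\Theta_t-\Theta_t=\mathbb E_n[\mathbb 1\{T=t\}\,\varepsilon X^\top]\,S_t^{-1}.
$$

The summands are centered and square integrable, so this is $O_p(n^{-1/2})$. It follows that the residual covariance converges to the noise covariance in arm $t$. Either choice of $\Gamma_t$ thus has a positive definite limit.

Let $\|M\|_t=\|\Gamma_t^{1/2}MS_t^{1/2}\|$. By Pythagoras' theorem, the objective in (3) is $\|M-\tilde\Theta_t\|_t^2$ plus a constant. Since $\Theta_t$ is feasible,

$$
\|\hat\Theta_t-\Theta_t\|_t\le\|\hat\Theta_t-\tilde\Theta_t\|_t+\|\tilde\Theta_t-\Theta_t\|_t\le2\|\tilde\Theta_t-\Theta_t\|_t .
$$

The claim follows because $\Gamma_t$ and $S_t$ have positive definite limits. ∎

**Proof of Proposition 1.** *Choice of basis.* Let $J_t$ be a left inverse of $A_t$. By Lemma 1,

$$
(J_t\hat A_t)\hat B_t=J_t\hat\Theta_t=B_t+O_p(n^{-1/2}).
$$

Since $B_t$ has rank $r$, the $r\times r$ matrix $J_t\hat A_t$ is invertible with probability tending to one. An invertible transformation of the regressors does not change the least-squares fitted values $\hat D_t^\top\hat C_t$. We may therefore take $\hat B_t=J_t\hat\Theta_t$.

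*Prediction error.* Let $F=(1+w_0+w_1)\|X\|$. By (2), $\mathbb EF=3\,\mathbb E\|X\|<\infty$. By Lemma 1, there is a single random variable $a_n=O_p(n^{-1/2})$ such that, at every sample point,

$$
w_t|\hat y_t-y_t|+\|\hat C_t-C_t\|+|\hat Q_t-Q_t|\le a_nF. \tag{5}
$$

Hence $\Delta_{\rm pred}\le2a_n\mathbb E_nF=O_p(n^{-1/2})$.

*Coefficients.* For each $\eta>0$,

$$
P\big(\max_{i\le n}F_i>\eta n\big)\le nP(F>\eta n)\le\eta^{-1}\mathbb E[F\,\mathbb 1\{F>\eta n\}]\to0.
$$

Thus $\mathbb E_n[(a_nF)^2]\le a_n^2(\max_iF_i)\,\mathbb E_nF=o_p(1)$. By (5), Cauchy–Schwarz and the law of large numbers,

$$
\mathbb E_n[\hat C_t\hat C_t^\top]\xrightarrow{p}\mathbb E[C_tC_t^\top],\qquad \mathbb E_n[\hat C_t\hat Q_t]\xrightarrow{p}\mathbb E[C_tQ_t]. \tag{6}
$$

So $\hat D_t\to D_t^*$ in probability.

*Control variates.* The fitted coefficients come out of the average:

$$
\mathbb E_n\big[\pi_t(\hat D_t^\top\hat C_t-D_t^{*\top}C_t)\big]
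=\hat D_t^\top(\hat B_t-B_t)\,\mathbb E_n[\pi_t(1-w_t)X]+(\hat D_t-D_t^*)^\top\mathbb E_n[\pi_tC_t]. \tag{7}
$$

Both averages on the right have i.i.d. summands, centered by (2). The first has integrable summands and is $o_p(1)$. The second has square-integrable summands and is $O_p(n^{-1/2})$. Each product is therefore $o_p(n^{-1/2})$. Since $\Pi$ is finite, so is $\Delta_{\rm cv}$. ∎

**Proof of Theorem 1.** The argument for (7) gives $o_p(n^{-1/2})$ both for $\hat D_t$ and with $D_t^*$ in its place. Subtracting proves the first claim.

For denoised outcomes, Lemma 1 and the law of large numbers give

$$
\mathbb E_n[\pi_tw_t(\hat y_t-y_t)]=\rho^\top(\hat\Theta_t-\Theta_t)\,\mathbb E_n[\pi_tw_tX]=m_t-\mathbb E[\phi_t(D_t^*)]+o_p(n^{-1/2}).
$$

For observed outcomes, the left side and $m_t-\mathbb E[\phi_t(D_t^*)]$ are both zero. Adding (7) yields

$$
\mathbb E_n[\hat\phi_t(\hat D_t)]-m_t=(\mathbb E_n-\mathbb E)[\phi_t(D_t^*)]+o_p(n^{-1/2}),
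$$

and the central limit theorem gives the second claim.

Finally, (5) gives

$$
|\hat\phi_t(\hat D_t)-\phi_t(D_t^*)|\le(1+\|\hat D_t\|)\,a_nF+\|\hat D_t-D_t^*\|\,\|C_t\|.
$$

The sample mean square of the right side is $o_p(1)$. The third claim follows by Cauchy–Schwarz and the law of large numbers. ∎

## Appendix C: Generalization bounds for policy learning

### C.1 Preliminaries

**Lemma 2 (Bernstein's bound without boundedness).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with variance at most $\sigma^2$. Let $\sigma,\ell>0$ and $L\ge0$, and put $s=\sqrt{n\sigma^2/(2\ell)}$ and $\lambda=(s+2L/3)^{-1}$. With probability at least $1-e^{-\ell}$,*

$$
\mathbb E_n\xi\le\sqrt{\frac{2\sigma^2\ell}{n}}+\frac{2L\ell}{3n}+\lambda\,\mathbb E_n\big[\xi^2\min(1,\lambda\xi)\,\mathbb 1\{\xi>2L\}\big].
$$

*Proof.* Let $\kappa=1/(\lambda s)=(1-2\lambda L/3)^{-1}\ge1$ and $q(x)=1+x+\kappa x^2/2>0$. We claim that

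$$
x\le\log q(x)+x^2\min(1,x)\,\mathbb 1\{x>2\lambda L\}. \tag{8}
$$

For $x\le0$, use $e^x\le1+x+x^2/2$. For $0\le x\le2\lambda L<3$, the bound $j!\ge2\cdot3^{j-2}$ for $j\ge2$ gives $e^x\le1+x+\frac{x^2}{2(1-x/3)}\le q(x)$. For larger $x$,

$$
x-\log q(x)\le x-\log(1+x+x^2/2)=\int_0^x\frac{u^2\,du}{2+2u+u^2}\le x^2\min(1,x).
$$

By independence, $\mathbb E\prod_iq(\lambda\xi_i)\le\exp(n\kappa\lambda^2\sigma^2/2)=\exp(\lambda s\ell)$. By Markov's inequality, $\sum_i\log q(\lambda\xi_i)\le(1+\lambda s)\ell$ with probability at least $1-e^{-\ell}$. Sum (8) over $x=\lambda\xi_i$, divide by $n\lambda$, and note that

$$
\frac{(1+\lambda s)\ell}{n\lambda}=\frac{(2s+2L/3)\ell}{n}=\sqrt{\frac{2\sigma^2\ell}{n}}+\frac{2L\ell}{3n}.\qquad∎
$$

### C.2 Proof of Theorem 2

Let $\xi_\pi=\phi(D^*;\pi)-V(\pi)$. Since $0\le\pi_t\le1$, on every sample and for every $\pi\in\Pi$,

$$
|\hat V(\pi)-V(\pi)|\le|\mathbb E_n\xi_\pi|+\Delta_{\rm pred}+\Delta_{\rm cv}.
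$$

If $\sigma=0$, every $\xi_\pi$ vanishes almost surely and we set $\Delta_{\rm tail}=0$. Otherwise, apply Lemma 2 to the $2N$ variables $\pm\xi_\pi$. The total failure probability is at most $2Ne^{-\ell}=\delta$. This proves the second inequality in (4), with

$$
\Delta_{\rm tail}=\max_{\pi\in\Pi}\lambda\,\mathbb E_n\big[\xi_\pi^2\min(1,\lambda|\xi_\pi|)\,\mathbb 1\{|\xi_\pi|>2L\}\big]. \tag{9}
$$

The first inequality holds because the minima of two functions differ by at most their uniform distance.

Since $\lambda=O(n^{-1/2})$, dominated convergence gives

$$
\mathbb E\Delta_{\rm tail}\le\lambda\sum_{\pi\in\Pi}\mathbb E[\xi_\pi^2\min(1,\lambda|\xi_\pi|)]=o(n^{-1/2}).
$$

Together with Proposition 1, this proves part 1. Under the hypothesis of part 2 we have $|\xi_\pi|\le2L$, so (9) vanishes. For part 3, $\hat V(\hat\pi_n)\le\hat V(\pi^*)$ implies

$$
V(\hat\pi_n)-V(\pi^*)\le\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|+|\hat V(\pi^*)-V(\pi^*)|.
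$$

The last term is $O_p(n^{-1/2})$ by the first display, Proposition 1 and Chebyshev's inequality. ∎

### C.3 Further results

The proof of (1) is complete. The next proposition supplies the singular-value form of the remainder that appears in the appendix of NJZ, together with two variations. Note that inequality (4) itself holds for any fixed $B_t$ and $D_t^*$, provided that $\mathbb E[\phi(D^*;\pi)]=V(\pi)$.

Stack the covariates and noise vectors of arm $t$ as the rows of $\mathbf X_t$ and $\mathbf E_t$, and let $P_t$ project onto the column space of $\mathbf X_t$. Write $d_j$ for the $j$th largest singular value, and put

$$
M_t=\mathbf X_t\Theta_t^\top\Gamma_t^{1/2},\qquad W_t=P_t\mathbf E_t\Gamma_t^{1/2},\qquad K_t=\|\Gamma_t^{-1/2}\rho\|\,(\mathbb E_nw_t^2)^{1/2}.
$$

**Proposition 2 (Other forms of the remainder).**

*(a) On every sample, even if $\Theta_t$ has rank greater than $r$,*

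$$
\Delta_{\rm pred}\le\sqrt{\frac2n}\,\sum_tK_t\Big\{\sum_{j>r}d_j^2(M_t)+8r\,d_1^2(W_t)\Big\}^{1/2}.
$$

*(b) Under Assumptions 1–3, if $F$ and $Q_t$ have finite fourth moments, then $\Delta_{\rm cv}$ is bounded by an $O_p(n^{-1/2})$ variable that does not depend on $\Pi$.*

*(c) For $\hat y_t=\hat Q_t=\rho^\top Y$, the bound (1) needs no outcome model. It holds for any data-dependent $\hat B_t$ and any fixed $B_t,D_t^*$ under overlap, bounded outcomes, $\mathbb E[XX^\top]\succ0$ and $\mathbb E\|(1-w_t)X\|^2<\infty$.*

Inserting (a) in (4) gives the form of NJZ's appendix bound for bounded scores, with two differences. We display the dependence on $\rho$ and the weights through $K_t$. We also keep the lower-order term $\Delta_{\rm cv}$, which their argument omits by treating the fitted control variates as fixed. We do not claim that it can be deleted at finite $n$.

*Proof.* (a) We follow the argument of Bunea et al. (2011, Theorem 5) and drop the index $t$. The matrix $\hat M=\mathbf X\hat\Theta^\top\Gamma^{1/2}$ is nearest to $M+W$ among matrices of rank at most $r$ with columns in the column space of $\mathbf X$. The rank-$r$ singular value truncation $M^{(r)}$ of $M$ is one such matrix. Put $x=\|\hat M-M\|$ and $u=\|M^{(r)}-M\|$, so that $u^2=\sum_{j>r}d_j^2(M)$. Expanding squares and using $\operatorname{rank}(\hat M-M^{(r)})\le2r$,

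$$
x^2-u^2\le2\langle W,\hat M-M^{(r)}\rangle\le2\sqrt{2r}\,d_1(W)\,(x+u).
$$

Hence $x\le u+\sqrt{8r}\,d_1(W)$, and so $x^2\le2\{u^2+8r\,d_1^2(W)\}$. By Cauchy–Schwarz, $\mathbb E_n[w|\hat y-y|]\le Kx/\sqrt n$.

(b) Now $\mathbb E_n[(a_nF)^2]=O_p(n^{-1})$, and $C_tC_t^\top$ and $C_tQ_t$ have finite variances. Both limits in (6) thus hold at rate $n^{-1/2}$, and so does $\hat D_t\to D_t^*$. By (5),

$$
\Delta_{\rm cv}\le\sum_t\big\{\|\hat D_t\|\,a_n\mathbb E_nF+\|\hat D_t-D_t^*\|\,\mathbb E_n\|C_t\|\big\}=O_p(n^{-1/2}).
$$

(c) Let $\hat b_t=\hat B_t^\top\hat D_t$. Since $(1-w_t)^2\ge\mathbb 1\{T\ne t\}$ and least squares is a projection,

$$
\hat b_t^\top S_{1-t}\hat b_t\le\mathbb E_n[(\hat D_t^\top\hat C_t)^2]\le\mathbb E_n[(\rho^\top Y)^2].
$$

Therefore $\hat b_t=O_p(1)$. The left side of (7) equals $(\hat b_t-B_t^\top D_t^*)^\top\mathbb E_n[\pi_t(1-w_t)X]$, which is $O_p(n^{-1/2})$ by Chebyshev's inequality. Here $\Delta_{\rm pred}=0$ and the estimate for $\Delta_{\rm tail}$ is unchanged, so (4) gives (1). ∎
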